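# Retracing a jump in the spherical p-spin landscape: exact recovery with a soft outlier, low-degree hardness without outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition the pure spherical $p$-spin landscape, $p\ge3$, as a Gaussian field, to have two stationary points at overlap $q\in(0,1)$. One of them, $\sigma_0$, is hidden and lies strictly below the threshold energy. The other, $\sigma_1$, is visible and lies at or below it. Can $\sigma_0$ be found from $\sigma_1$, $q$ and the couplings?

If the Hessian at $\sigma_1$ has an isolated soft eigenvalue, we prove that with high probability the valley leaving $\sigma_1$ along that mode passes exactly through $\sigma_0$, and can be followed in polynomial time. This holds even when $\sigma_1$ is a stable minimum. Strictly inside the region without outliers, we prove that the likelihood ratio for the presence of $\sigma_0$, truncated at degree $cN$, has bounded norm, and that no function of the Hessian finds the direction of $\sigma_0$. When $\sigma_0$ is at least as deep as $\sigma_1$, these two cases cover everything except the transition line.

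*Road-map.* Sec. 1 poses the question and Sec. 2 states the results. Sec. 3 proves an inequality for the mean landscape between the two points. Secs. 4 and 5 use it to construct the valley, first at infinite and then at finite $N$. Sec. 6 proves the lower bound, and Sec. 7 lists what remains open.

## 1. Introduction

Chapter 4 of Pacco's thesis [1], following Ros, Biroli and Cammarota [2], sorts the stationary points $\sigma_1$ around a deep minimum $\sigma_0$ into three families:

- saddles, whose Hessian has one negative outlier;
- *correlated minima*, whose outlier is positive;
- *uncorrelated minima*, which have no outlier.

The thesis uses the outlier to lower the barrier between two known endpoints, and asks when a sequence of activated jumps remembers its origin.

We give this memory an operational meaning. A system has jumped to $\sigma_1$. We are handed $\sigma_1$ and the whole Hamiltonian. **Can we work out where it came from?**

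The spectral transition does not settle this. It is continuous, so just past it the isolated eigenvector is almost orthogonal to the direction of $\sigma_0$, and one might expect only partial recovery. Before it, $\sigma_0$ still distorts a row of the Hessian and the higher derivatives, which one might hope to exploit. We show that exact recovery is possible as soon as the outlier appears, and that polynomials of degree up to $cN$ cannot reliably detect $\sigma_0$ before it does.

### Previous work

The outlier and the projection of its eigenvector were computed in [2, 5]. Dynamical mean-field equations show that descent from the *saddles* can return to $\sigma_0$ [3]. Descent does not move from a correlated minimum. The pathways of [4] take both endpoints as input.

Without a hint, Lipschitz and constant-degree algorithms cannot go below the threshold at all [6, 7]. Non-detection below the spectral transition is known for additive spikes [8]. The interplay of a matrix spike and a tensor spike was studied in [9]. Here the signal also changes the covariance of the disorder, and the matrix and tensor parts are tied together by the geometry. I know of no earlier result on recovering $\sigma_0$ from a neighbouring minimum.

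Several tools are borrowed:

- Following constrained stationary points on growing spheres is a method of computational chemistry [10].
- The iteration and the Gaussian conditioning in Secs. 4 and 5 are Bolthausen's [11], written in a limiting Hilbert space.
- Upgrading such an iterate to an exact solution through a Hessian bound is done, for a different problem, in [12].
- Sec. 6 uses the low-degree method [13], treating small and large overlaps separately as in [14].

## 2. The model and summary of results

### 2.1 Two ensembles

Put $k=p-1$ and $\kappa=\sqrt{pk}$. Let $H(x)=\langle J,x^{\otimes p}\rangle$, where $\sqrt N J$ is a standard Gaussian vector in $\mathrm{Sym}^p(\mathbb R^N)$. Then $\mathbb E H(x)H(y)=(x\cdot y)^p/N$.

In terms of the energy $\mathcal E$ of [1], $H(\sigma)=-\sqrt2\,\mathcal E(\sqrt N\sigma)/N$. Energy minima are thus maxima of $H$, and an energy density $\epsilon$ corresponds to the *depth* $E=-\sqrt2\,\epsilon$. The threshold is $E_{\rm th}=2\kappa/p$. A unit vector $\sigma$ is stationary with depth $E$ exactly when $\nabla H(\sigma)=pE\sigma$.

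Fix a unit vector $\sigma_1$. For a unit vector $e\perp\sigma_1$, set $\sigma_0=q\sigma_1+\sqrt{1-q^2}\,e$. We use three laws:

- $\mathbb Q$ is the law of $H$ conditioned on $\nabla H(\sigma_1)=pE_1\sigma_1$.
- $\mathbb P_e$ is conditioned in addition on $\nabla H(\sigma_0)=pE_0\sigma_0$. This is the average $\mathbb E_{\rm cond}$ of [1].
- $\mathbb P$ is the joint law of a uniform $e$ and $H\sim\mathbb P_e$.

Constants $c,C>0$ never depend on $N$ or $e$, and $N$ is always large. The symbol $\odot$ denotes the symmetrized tensor product.

### 2.2 The mean profile and the Hessian

Let $\mathcal H_0=\mathrm{span}(\sigma_0,\sigma_1)$ and $\mathcal N=\mathrm{span}(\sigma_0^{\otimes k},\sigma_1^{\otimes k})$. Under $\mathbb P_e$, the projection of $J$ on $\mathcal N\odot\mathbb R^N$ is a fixed element of $\mathcal N\odot\mathcal H_0$, and the rest of $J$ is unconditioned. The mean landscape therefore has the form
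$$\bar H(x)=(x\cdot\sigma_1)^k\ell_1(x)+(x\cdot\sigma_0)^k\ell_0(x),$$
where $\ell_0,\ell_1$ are linear functions of the projection of $x$ on $\mathcal H_0$.

We work on the tangent plane $x\cdot\sigma_1=1$. There the hidden point is represented by
$$x_0=\sigma_0/q=\sigma_1+z_0e,\qquad u_0:=|x_0|^2=q^{-2}=1+z_0^2 .$$
Parametrize the line $a=\sigma_1+ze$ by $u=a\cdot x_0=1+zz_0$, and write $T(u)=\bar H(a)$. Then $T\in\mathrm{span}(1,u,u^k,u^{k+1})$ and
$$T(1)=E_1,\quad T'(1)=0,\quad T(u_0)=E_0u_0^{p/2},\quad u_0T'(u_0)=pT(u_0).\tag{1}$$
These conditions determine $T$. Indeed, by Descartes' rule of signs a nonzero four-term polynomial cannot have two double positive zeros. Define
$$\mu=\frac{z_0^2\,T''(1)}{\kappa},\qquad \gamma=1-\frac{k(u_0-1)}{u_0^k-1}\in(0,1).\tag{2}$$

Let $\kappa W$ be the restriction of $\nabla^2H(\sigma_1)$ to $\sigma_1^\perp$. The soft modes of the energy are the top eigenvectors of $W$. Under $\mathbb P_e$, $W$ is a GOE matrix with bulk $[-2,2]$, except in the row and column of $e$. There the off-diagonal variance is $\gamma/N$ and the diagonal entry has mean $\mu$.

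This is the ensemble of Chapter 5 of [1]. It has an outlier when $|\mu|>2-\gamma$, at the soft edge if $\mu>0$. For $p=3$,
$$\mu=\frac{\sqrt6\,q\,(E_0-qE_1)}{1-q^2},\qquad\gamma=\frac{1-q^2}{1+q^2}.$$

### 2.3 Results

Call a unit vector $\sigma$ a *valley point* if $\nabla H(\sigma)\in\mathrm{span}(\sigma,\sigma_1)$. This means that $\sigma$ is stationary among configurations with the same overlap with $\sigma_1$. The definition does not involve $\sigma_0$.

**Theorem 1 (soft outlier).** *Let $p\ge3$, $0<q<1$, $E_0>E_{\rm th}$, $E_1\ge E_{\rm th}$ and $\mu>2-\gamma$. With $\mathbb P_e$-probability at least $1-e^{-cN}$:*

1. *A smooth curve of valley points, of length at most $C$, leaves $\sigma_1$ along the top eigenvector of $W$ and ends at $\sigma_0$.*
2. *Given $H$, $\sigma_1$, $q$ and $0<\delta<1/10$, a continuation algorithm returns two points, one of which is within $\delta$ of $\sigma_0$. It computes one top eigenvector and solves at most $C\log\log(1/\delta)$ linear systems of size $O(N)$. Its step size depends only on $p,q,E_0,E_1$.*

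Under both $\mathbb Q$ and $\mathbb P$, the Hamiltonian is determined by $W$ and by the derivatives of orders $3,\dots,p$ at $\sigma_1$ along $\sigma_1^\perp$. Let $\mathcal P_D$ be the set of polynomials of arbitrary degree in $W$ and of degree at most $D$ in these higher derivatives. It contains every polynomial of degree at most $D$ in $J$.

**Theorem 2 (no outlier).** *Let $p\ge3$, $0<q<1$ and $|\mu|<2-\gamma$. There are $c,C>0$ such that, for every $f\in\mathcal P_{cN}$ and every matrix $F$ with entries in $\mathcal P_{cN}$,*
$$|\mathbb E_{\mathbb P}f|\le C\,(\mathbb E_{\mathbb Q}f^2)^{1/2},\qquad |\mathbb E_{\mathbb P}\,e^\top Fe|\le CN^{-1/2}\,(\mathbb E_{\mathbb Q}\|F\|_{\rm F}^2)^{1/2}.$$
*Moreover, every unit vector $\hat e$ that is a measurable function of $W$ satisfies $\mathbb E_{\mathbb P}(\hat e\cdot e)^2\le CN^{-1/2}$.*

Lemma 4 below shows that $\mu>0$ whenever $E_0\ge E_1>0$. So for $E_0>E_{\rm th}$ and $E_0\ge E_1\ge E_{\rm th}$, only the line $\mu=2-\gamma$ is left out.

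In the example of [1], with $p=3$, $\epsilon_0=-1.167$ and $\epsilon_1=-1.155$, this line is at $q_{\rm un}\approx0.576$. The point $\sigma_1$ remains a stable minimum up to $q\approx0.603$.

With full access to $H$ and unlimited computation, detection is always possible. Under $\mathbb Q$, a stationary point with overlap $q$ and depth $E_0$ would solve $N$ nondegenerate Gaussian equations on a sphere of dimension $N-2$, which almost surely does not happen. The first bound of Theorem 2 is therefore a computational obstruction. Bounds of this kind are standard evidence that exponential time is needed [13], but they do not apply to all algorithms [15].

## 3. An inequality for the mean profile

For $1\le u\le u_0$, put
$$A=\frac{u-1}{u_0-1},\qquad B=\frac{u^k-1}{u_0^k-1}\le A,\qquad \omega=\kappa\,u^{(k-1)/2},\qquad Y=T'-\omega\,(A+B).$$
In Sec. 4 we will continue the valley for as long as $Y>0$. By (1) and (2),
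$$Y(1)=0,\qquad Y'(1)=\frac{\kappa(\mu-2+\gamma)}{z_0^2},\qquad Y(u_0)=p(E_0-E_{\rm th})\,u_0^{(k-1)/2}.\tag{3}$$
The outlier thus gives positivity near one end, and the depth of $\sigma_0$ gives it at the other. The depth of $\sigma_1$ rules out an obstruction in between.

**Lemma 3.** *Under the hypotheses of Theorem 1, $Y>0$ on $(1,u_0]$.*

*Proof.* **Reduction to $\mu=2-\gamma$.** Let $T_1=\partial T/\partial E_1$. The three-term polynomial $T_1'$ vanishes at $1$ and $u_0$. By Descartes' rule these zeros are simple and there are no other positive ones. Since $\int_1^{u_0}T_1'=-1$, we get $T_1'<0$ on $(1,u_0)$ and $T_1''(1)<0$.

Raising $E_1$ at fixed $E_0$ therefore lowers $Y$ on $(1,u_0)$ and lowers $\mu$ linearly. It suffices to treat the case $\mu=2-\gamma$, $E_1>E_{\rm th}$. In that case $Y'(1)=0$.

**The second derivative at $1$.** The polynomial $pT-uT'$ lies in $\mathrm{span}(1,u,u^k)$. Hence, for some number $d$,
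$$pT-uT'=pE_1-T''(1)(u-1)+d\,[u^k-1-k(u-1)].$$
At $u_0$ the left side vanishes and the bracket equals $\gamma(u_0^k-1)$. Using $T''(1)(u_0-1)=\kappa(2-\gamma)$, we obtain
$$d=-\frac{\kappa\gamma+p(E_1-E_{\rm th})}{\gamma(u_0^k-1)}.$$
Differentiating the same identity twice gives $T'''(1)=(k-1)T''(1)-k(k-1)d$. Since $Y'(1)=0$, we also have
$$[\omega(A+B)]''(1)=(k-1)T''(1)+\frac{k(k-1)\kappa}{u_0^k-1}.$$
Subtracting,
$$Y''(1)=\frac{pk(k-1)(E_1-E_{\rm th})}{\gamma(u_0^k-1)}>0.$$

**Counting zeros.** On $(0,\infty)$, $Y'$ is a combination of at most five powers of $u$, with exponents
$$\tfrac{k-3}2,\quad \tfrac{k-1}2,\quad k-2,\quad k-1,\quad \tfrac{3k-3}2 .$$
The first exponent is strictly the smallest, and its coefficient is positive. The last is strictly the largest, and its coefficient is negative. The number of sign changes is therefore odd, hence at most three. So $Y'$ has at most three positive zeros.

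One zero is at $1$. Another lies in $(0,1)$, because $Y'$ is positive near $0$ and negative just to the left of $1$. Thus $Y'$ changes sign at most once on $(1,\infty)$, from positive to negative. Together with $Y(1)=0<Y(u_0)$, this proves the lemma. ∎

**Lemma 4.** *If $E_0>0$ and $E_0>qE_1$, then $\mu>0$.*

*Proof.* Since $\mu$ decreases with $E_1$, it suffices to show that $\mu=0$ forces $E_0\le qE_1$. Let $h$ be the complete homogeneous symmetric polynomial of degree $k-2$ in three variables. If $\mu=0$, then $T'$ is a multiple of
$$1-ku^{k-1}+(k-1)u^k=(u-1)^2h(1,u,u).$$
Conditions (1) then give $E_0/E_1=u_0^{-(k-1)/2}\,h(1,u_0,u_0)/h(1,1,u_0)$. For $u\ge1$, Muirhead's inequality and monotonicity give
$$h(1,u,u)\le h(1,u^{1/2},u^{3/2})\le u^{(k-2)/2}h(1,1,u).$$
Hence $0<E_0/E_1\le u_0^{-1/2}=q$. ∎

## 4. The valley at infinite N

### 4.1 A limiting landscape

Starting from the plane $\mathcal H_0$, build finite-dimensional Euclidean spaces $\mathcal H_0\subset\mathcal H_1\subset\cdots$ as follows. The layer $\mathcal H_{j+1}\ominus\mathcal H_j$ is a new orthogonal copy of $\mathrm{Sym}^k\mathcal H_j\ominus\mathrm{Sym}^k\mathcal H_{j-1}$, where $\mathrm{Sym}^k\mathcal H_{-1}$ stands for $\mathcal N$.

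Let $\mathcal H$ be the completion of the union. The copies define a map $S:\mathrm{Sym}^k\mathcal H\to\mathcal H$ that vanishes on $\mathcal N$ and sends $\mathcal N^\perp$ isometrically onto $\mathcal H_0^\perp$. Set
$$H_\infty(x)=\bar H(x)+\sqrt p\,\langle x,Sx^{\otimes k}\rangle .$$
Its gradient maps $\mathcal H_j$ into $\mathcal H_{j+1}$. Lemma 6 will show that $H_\infty$ describes $H$ on the subspace generated from $\mathcal H_0$ by repeatedly taking gradients.

### 4.2 An explicit solution

Let $x=a+y$, with $a=\sigma_1+ze$, $0\le z\le z_0$ and $y\perp\mathcal H_0$. Let $K(x)$ be the squared norm of the projection of $x^{\otimes k}$ on $\mathcal N$. It depends only on $a$. Using the orthogonal basis $\sigma_1^{\otimes k}$, $x_0^{\otimes k}-\sigma_1^{\otimes k}$ of $\mathcal N$, we find
$$|a|^2=1+(u_0-1)A^2,\qquad K=1+(u_0^k-1)B^2 .$$

For $1<u<u_0$, put $\alpha=\frac12\log u$ and $\beta=\frac12\log(u_0/u)$. Then
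$$\frac{2u}{u-|a|^2}=\coth\alpha+\coth\beta,\qquad\frac{2u^k}{u^k-K}=\coth k\alpha+\coth k\beta .$$
Since $k\coth kt\ge\coth t$, it follows that
$$u^k-K\le ku^{k-1}(u-|a|^2),\qquad1\le u\le u_0.\tag{4}$$

For a parameter $s$ with $|s|>\omega(u)$, iterate
$$y_0=0,\qquad y_{j+1}=\frac{\sqrt p}{s}\,S(a+y_j)^{\otimes k}.$$
By induction, $y_j$ is the projection of $y_{j+1}$ on $\mathcal H_j$. The numbers $U_j=|a+y_j|^2$ therefore increase, and they obey
$$U_{j+1}=|a|^2+p|s|^{-2}(U_j^k-K).$$
By (4), $U_j\le u$ for all $j$. Consequently
$$|y_{j+1}-y_j|^2=U_{j+1}-U_j\le(\omega/|s|)^{2j}|y_1|^2,\qquad |y_1|\le Cz .$$

So $y_j$ converges to a vector $y$, and $x=a+y$ satisfies
$$y=\frac{\sqrt p}{s}\,Sx^{\otimes k},\qquad |x|^2\le u.\tag{5}$$
The same estimates hold for complex $s$, so $y$ is analytic in $s$. Each $y_j/z$ is a polynomial in $z$ and $1/s$, so $y/z$ extends continuously to $z=0$.

Now take $s$ real. By (5), $S^*x$ is $\sqrt p/s$ times the part of $x^{\otimes k}$ orthogonal to $\mathcal N$. Differentiating $H_\infty$ gives
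$$\nabla H_\infty(x)=\lambda x+\nabla\bar H(a)-sa-\frac p{2s}\nabla K(a),\qquad\lambda=s+\frac{\kappa^2|x|^{2k-2}}s .$$
Let $\Pi$ be the projection on $\sigma_1^\perp$. Then
$$\Pi\nabla H_\infty(x)-\lambda\,\Pi x=z_0\Big[T'-sA-\frac{\omega^2B}s\Big]e.\tag{6}$$

We choose $s$ to make the bracket vanish, that is,
$$s+\frac{\omega^2}s\,\frac BA=\frac{T'}A .$$
Both sides extend continuously to $u=1$. The left side increases to infinity on $s\ge\omega$. At $s=\omega$ it is strictly smaller than the right side: for $u>1$ this is Lemma 3, and for $u=1$ it is (3).

There is thus a unique root $s(z)>\omega$, continuous on $[0,z_0]$. It defines a curve of valley points. The curve ends at $x_0$, because $Sx_0^{\otimes k}=0$.

For $\sigma=x/|x|$, the bound $|x|^2\le u$ reads $(\sigma\cdot\sigma_0)(\sigma\cdot\sigma_1)\ge q$. The valley thus stays on one side of the "memoryless" line of the three-point complexity in [1].

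### 4.3 Nondegeneracy

Let $M$ be the restriction of $\nabla^2H_\infty(x)$ to $\sigma_1^\perp$. The tensor $S^*x$ is a combination of $x^{\otimes k}$, $\sigma_0^{\otimes k}$ and $\sigma_1^{\otimes k}$. So, for $v$ orthogonal to $\mathcal H_0$ and to $y$,
$$\langle v,Mv\rangle=2k\sqrt p\,\langle S^*v,x^{\otimes(k-1)}\odot v\rangle\le2\kappa|x|^{k-1}|v|^2\le(\lambda-c)|v|^2.\tag{7}$$
The last step uses $s>\omega\ge\kappa|x|^{k-1}$ and the compactness of $[0,z_0]$.

For $\eta\perp\mathcal H_0$, define
$$\Phi_z(\eta,\lambda)=z^{-1}\,\Pi\nabla H_\infty\big(\sigma_1+z(e+\eta)\big)-\lambda(e+\eta).$$
This is a polynomial in $(z,\eta,\lambda)$, since $\Pi\nabla H_\infty(\sigma_1)=0$. It vanishes along our curve, where $\eta=y/z$. Its derivative is
$$D\Phi_z(\dot\eta,\dot\lambda)=(M-\lambda)\dot\eta-\dot\lambda(e+\eta).$$

**Lemma 5.** *Along the curve, $|D\Phi_z(\dot\eta,\dot\lambda)|\ge c\,|(\dot\eta,\dot\lambda)|$ for all $z\in[0,z_0]$.*

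*Proof.* By (7), $D\Phi_z$ is bounded below on a closed subspace of finite codimension. It is also norm-continuous in $z$. So it suffices to prove that it is injective for each $z$. Suppose $D\Phi_z(\dot\eta,\dot\lambda)=0$.

*Case $z=0$.* Here $e+\eta$ is a null vector of $M-\lambda$, and pairing with it gives $\dot\lambda=0$. Since $y=0$, (7) then gives $\dot\eta=0$.

*Case $z=z_0$.* Here $\eta=0$. Pairing with $\dot\eta$ and using (7) gives $\dot\eta=0$, and then $\dot\lambda=0$.

*Case $0<z<z_0$.* Here $a^{\otimes k}\notin\mathcal N$, so $y\ne0$. Differentiating (6) in $s$ at fixed $z$ gives
$$D\Phi_z(\partial_sy/z,\ \partial_s\lambda)=-\frac{z_0}z\Big(A-\frac{\omega^2B}{s^2}\Big)e\ne0 .$$
Differentiating $|y|^2=ps^{-2}(|x|^{2k}-K)$, and using $s^2>\kappa^2|x|^{2k-2}$, shows that $\langle\partial_sy,y\rangle<0$.

We can therefore subtract from $(\dot\eta,\dot\lambda)$ a multiple $t(\partial_sy/z,\partial_s\lambda)$ so that the remainder $(\eta',\lambda')$ has $\eta'\perp y$. The image of the remainder is parallel to $e$, and it is zero only if $t=0$. Pairing that image with $\eta'$ and using (7) gives $\eta'=0$. Then $\lambda'(e+\eta)$ is parallel to $e$, so $\lambda'=0$, and hence $t=0$. ∎

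## 5. The valley at finite N

### 5.1 Embedding the limit

**Lemma 6.** *Fix $L$ and $\varepsilon>0$. With $\mathbb P_e$-probability at least $1-e^{-cN}$, where $c$ may depend on $L$ and $\varepsilon$, there is a linear isometry $\iota:\mathcal H_{L+1}\to\mathbb R^N$ fixing $\mathcal H_0$ with the following properties. Write $V_j=\iota\mathcal H_j$. For $j\le L$:*

(a) *$\nabla H(V_j)\subset V_{j+1}$;*

(b) *the coefficients of $H\circ\iota$ and of $H_\infty|_{\mathcal H_{L+1}}$ differ by at most $\varepsilon$;*

(c) *$\langle v,\nabla^2H(x)v\rangle\le(2\kappa+\varepsilon)|x|^{k-1}|v|^2$ for $x\in V_j$ and $v\perp V_j$;*

(d) *$\sup_{|x|\le1}|H(x)|\le C$, with $C$ independent of $L$ and $\varepsilon$.*

*Proof.* We reveal $J$ in stages. At stage $j$ we know its projection on
$$\mathrm{Sym}^pV_j\ \oplus\ (\mathrm{Sym}^kV_{j-1}\odot V_j^\perp).$$
Conditionally on this, $\sqrt NJ$ is standard Gaussian on the orthogonal complement. At stage $0$, the polynomial $H-\bar H$ on $\mathcal H_0$ has centred Gaussian coefficients of variance $O(1/N)$.

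To pass from $j$ to $j+1$, take an orthonormal basis $X_i$ of $\mathrm{Sym}^kV_j\ominus\mathrm{Sym}^kV_{j-1}$. Let $G_i$ be the projection on $V_j^\perp$ of the contraction $pJ[X_i]$.

For a unit vector $v\perp V_j$, the tensor $X_i\odot v$ is unexplored and has squared norm $1/p$. The $G_i$ are thus independent Gaussian vectors in $V_j^\perp$ with covariance $(p/N)I$. Outside an event of exponentially small probability, the vectors $G_i/\sqrt p$ are as close to orthonormal as we wish.

Orthonormalize them, and let $\iota$ send the copy of $X_i$ in $\mathcal H_{j+1}$ to the $i$-th resulting vector. This gives (a).

On $V_{j+1}$, the part of $H$ that is linear in the new directions $v$ is $\sum_i\langle x^{\otimes k},X_i\rangle\,G_i\cdot v$, with $x\in V_j$. It is close to the corresponding part of $H_\infty$, which is $\sqrt p\,\langle v,Sx^{\otimes k}\rangle$. The terms of higher order in $v$ vanish for $H_\infty$. For $H$ they are finitely many unexplored Gaussians of variance $O(1/N)$. Revealing them completes the stage and gives (b).

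For (c), note that $\mathrm{Sym}^{k-1}V_j\odot\mathrm{Sym}^2V_j^\perp$ is unexplored at stage $j$. So for fixed $x\in V_j$, the restriction of $\nabla^2H(x)$ to $V_j^\perp$ is a GOE matrix with off-diagonal variance $\kappa^2|x|^{2k-2}/N$. The usual bound on its norm, together with a finite net in the unit sphere of $V_j$, gives (c). Finally, (d) is the standard net bound for a Gaussian tensor with bounded mean and covariance at most $I/N$. ∎

By (d) and polarization, all derivatives of $H$ are bounded on bounded sets, uniformly in $N$.

### 5.2 Proof of Theorem 1

Let $\Phi^N_z$ be $\Phi_z$ with $H$ in place of $H_\infty$. We evaluate it at the approximate solution $(\iota y_l/z,\lambda(z))$, where $y_l$ is the $l$-th iterate. We choose $l$ large, then $L=l+2n$ with $n$ large, and then $\varepsilon$ small. By (a) and (b), $\Phi^N_z$ is as small as we wish at this point, uniformly in $z$.

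**The Jacobian is invertible.** Take a unit vector $(\dot\eta,\dot\lambda)$. Consider the $n$ mutually orthogonal double layers $V_{j+1}\ominus V_{j-1}$, for $j=l+1,l+3,\dots,L-1$. One of them carries a part of $\dot\eta$ of norm at most $n^{-1/2}$.

Discard that part. What remains is $\eta'+\eta''$, with $\eta'\in V_{j-1}$ and $\eta''\perp V_{j+1}$. By (a) and the symmetry of the Hessian,
$$D\Phi^N_z(\eta',\dot\lambda)\in V_j,\qquad D\Phi^N_z(\eta'',0)\perp V_j .$$
The first vector has norm at least $c|(\eta',\dot\lambda)|$, by (b) and Lemma 5. The second has norm at least $c|\eta''|$, by (c) and the last inequality in (7). The discarded part contributes at most $Cn^{-1/2}$.

So $D\Phi^N_z$ is bounded below by a constant independent of $l,n,\varepsilon$. It maps between spaces of the same dimension $N-1$, so it has a bounded inverse.

**An exact curve.** By the quantitative inverse function theorem, $\Phi_z^N$ has exactly one zero $(\eta^N(z),\lambda^N(z))$ in a ball of fixed radius around the approximate solution. This zero is as close to the centre as we wish. By the implicit function theorem it is smooth in $z$, with bounded derivative.

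Normalizing $\sigma_1+z(e+\eta^N(z))$ gives a curve of valley points of bounded length. We identify its two ends:

- At $z=z_0$ the approximate solution is $(0,\,pE_0u_0^{(k-1)/2})$. The conditioning makes this an exact zero. By uniqueness, the curve ends at $\sigma_0$.
- At $z=0$ the tangent $e+\eta^N(0)$ is an eigenvector of $\kappa W$ with eigenvalue at least $2\kappa+c$. By (c) with $j=0$ and interlacing, all other eigenvalues are at most $2\kappa+\varepsilon$.

This proves part 1.

**The algorithm.** Change variables to $v=(e+\eta)/|e+\eta|$ and $r=z|e+\eta|$. Near the curve, this change and its inverse have bounded derivatives. The equations become
$$r^{-1}\Pi\nabla H(\sigma_1+rv)=\lambda v,\qquad|v|^2=1,\tag{8}$$
and $e$ no longer appears in them.

Along the curve, the Jacobian of (8) has a bounded right inverse, and its higher derivatives are bounded. Euler–Newton continuation [16] with a small fixed step therefore tracks the whole curve, to any fixed accuracy, in a number of steps independent of $N$.

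Start at $r=0$ from the top eigenpair, with $r$ increasing. Stop as soon as $r\ge z_0-\delta_0$, where $\delta_0$ is a small constant. By (5), $r^2$ exceeds $zz_0$ by an arbitrarily small amount at most. The stopping point is therefore within $C\delta_0$ of the end of the curve.

Now apply Newton's method to (8) with $r=z_0$ fixed. Since $D\Phi^N_{z_0}$ has a bounded inverse, it converges quadratically to $v=e$, which determines $\sigma_0$.

The sign of the initial eigenvector is unknown, so we run both signs with the same step budget. This proves part 2. ∎

**Remark (Kac–Rice weights).** Counting pairs of stationary points weights $\mathbb P_e$ by the absolute determinants of the two Riemannian Hessians. Suppose that both spectra avoid a fixed interval $(-\theta,\theta)$ with probability tending to one.

The weight is at most $e^Z$, where $Z=\sum_i\log\max(|\lambda_i|,\theta)$ is summed over both spectra, and it equals $e^Z$ with high probability. The variable $Z$ is a $C$-Lipschitz function of $\sqrt NJ$. By Gaussian concentration the normalized weight has bounded second moment. Under this extra assumption, Theorem 1 therefore also holds for the weighted law.

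## 6. Stationary points without an outlier

### 6.1 The two-replica kernel

Under $\mathbb Q$, for $\xi\perp\sigma_1$,
$$H(\sigma_1+\xi)=E_1+N^{-1/2}\sum_{j=2}^p\binom pj^{1/2}\langle g_j,\xi^{\otimes j}\rangle .$$
Here $g=(g_2,\dots,g_p)$ is standard Gaussian in $\mathcal G=\bigoplus_j\mathrm{Sym}^j\sigma_1^\perp$, and $W=\sqrt{2/N}\,g_2$.

Put $\beta_j=\binom pjz_0^{2j}$. The law $\mathbb P_e$ fixes the value, the radial derivative and the tangential derivatives at $\xi=z_0e$. Equivalently, it fixes the scalar products of $g$ with
$$(\sqrt{\beta_j}\,e^{\otimes j})_j,\qquad(j\sqrt{\beta_j}\,e^{\otimes j})_j,\qquad(j\sqrt{\beta_j}\,e^{\otimes(j-1)}\odot\tau)_j\quad(\tau\perp e).$$
Orthonormalizing these vectors gives an isometry $\mathcal U:\mathbb R^N\to\mathcal G$. The constraint reads $\mathcal U^*g=\sqrt N\,m$, where $m$ is a fixed vector supported on the first two coordinates.

Let $\Pi_2$ be the projection on $\mathrm{Sym}^2$. On the first two coordinates, $\Pi_2\mathcal U$ acts as $v\mapsto(\zeta\cdot v)\,e\otimes e$ for some $\zeta\in\mathbb R^2$. Since $W_{ee}$ has mean $\mu$, we have $\zeta\cdot m=\mu/\sqrt2$.

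A unit tangential vector $\tau$ is sent to $\sqrt{1-\gamma}\,\sqrt2\,e\odot\tau$, because $2\beta_2/\sum_jj\beta_j=1-\gamma$.

Write $|\zeta|^2=1-\nu$. Projecting $e\otimes e$ on the first constraint vector alone gives
$$1-\nu\ge\frac{\beta_2}{\sum_j\beta_j}\ge1-\gamma,\qquad\text{so}\qquad0\le\nu\le\gamma.\tag{9}$$

Let $L_e^{i,d}$ represent the functional $\mathbb E_{\mathbb P_e}$ on Hermite polynomials of degree $i$ in $g_2$ and degree $d$ in the other components. For two directions $e,e'$ with $R=e\cdot e'\in(-1,1)$, set
$$G(w,R)=\sum_{i,d}\rho^iw^d\,\langle L_e^{i,d},L_{e'}^{i,d}\rangle_{\mathbb Q},\qquad1-\tfrac1N\le\rho<1 .$$
All bounds below are uniform in $\rho$.

Let $\mathcal R$ be the action on $\mathcal G$ of the reflection that exchanges $e$ and $e'$. Define the symmetric matrices
$$\Gamma_2=\mathcal U^*\Pi_2\mathcal R\,\mathcal U,\qquad\Gamma_3=\mathcal U^*(1-\Pi_2)\mathcal R\,\mathcal U,\qquad\Gamma=\rho\Gamma_2+w\Gamma_3 .$$

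For real $|w|<1$, Mehler's formula expresses $G$ as a ratio of densities. The numerator is the joint density at $(\sqrt Nm,\sqrt Nm)$ of two standard Gaussian vectors with cross-covariance $\Gamma$. The denominator is the product of the marginals. Thus
$$G=\det(I-\Gamma^2)^{-1/2}\exp\big(N\,m^\top\Gamma(I+\Gamma)^{-1}m\big).\tag{10}$$

On the $N-3$ tangential directions orthogonal to $e'$, the matrix $\Gamma$ is the scalar $\rho(1-\gamma)R+w\varphi(R)$, where $|\varphi(R)|\le\gamma R^2$. What remains is a $3\times3$ block that contains $m$. From now on $\Gamma,\Gamma_2,\Gamma_3$ denote these blocks. The last two do not depend on $N$.

### 6.2 The contribution of the Hessian

Let $\tau$ be the unit tangent at $e$ pointing towards $e'$. In the orthonormal pair $e\otimes e$, $\sqrt2\,e\odot\tau$, the compression of $\mathcal R$ is
$$\Theta=\begin{pmatrix}R^2&R\sqrt{2(1-R^2)}\\ R\sqrt{2(1-R^2)}&1-2R^2\end{pmatrix},\qquad\det\Theta=-R^2 .$$
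Put $\Lambda=\mathrm{diag}(1-\nu,1-\gamma)$ and $b=2-\gamma$. Since $\det(I\pm\Gamma_2)=\det(I\pm\Lambda\Theta)$,
$$\det(I+\Gamma_2)=b(1-R^2)+(2-\nu)\gamma R^2,\qquad\det(I-\Gamma_2)=\gamma(1-R^2)+b\nu R^2 .$$
As $\|\Gamma_2\|\le1$, this yields
$$I+\Gamma_2\succeq\tfrac\gamma4 I,\qquad I-\Gamma_2\succeq\tfrac\gamma4(1-R^2)I.\tag{11}$$
Moreover,
$$m^\top\Gamma_2(I+\Gamma_2)^{-1}m=\frac{\mu^2}2\big[\Theta(I+\Lambda\Theta)^{-1}\big]_{11}=\frac{\mu^2\gamma R^2}{2\det(I+\Gamma_2)} .$$

At $w=0$ and $\rho=1$, the exponential rate of (10) is therefore the bounded function
$$\psi(R)=-\tfrac12\log\big(1-(1-\gamma)^2R^2\big)+\frac{\mu^2\gamma R^2}{2\det(I+\Gamma_2)} .$$

Set $t=b\gamma R^2/(1-R^2)$. By (9), $2-\nu\ge b\ge b^2/2$. Using $t/(1+t/2)\le\log(1+t)$ and $|\mu|<b$, we get
$$2\psi(R)+\log(1-R^2)=\frac{\mu^2t}{b^2+(2-\nu)t}-\log(1+t)\le-\Big(1-\frac{\mu^2}{b^2}\Big)\log(1+t)\le-2c_0R^2\tag{12}$$
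for some $c_0>0$ and all $R\in(-1,1)$.

### 6.3 The contribution of the higher derivatives

**Small overlaps.** Only tensors of order at least three enter $\Gamma_3$. Hence
$$\Gamma_3=O(|R|),\qquad\Gamma_3m=O(R^2),\qquad m^\top\Gamma_3m=O(|R|^3).$$
Also $\Gamma_2m=O(|R|)$, by the form of $\Theta$.

Let $R_0$ be small. For $|R|\le R_0$ and complex $|w|\le2$, the matrices $I\pm\Gamma$ have bounded inverses, by (11). The quadratic form in (10) differs from its value at $w=0$ by
$$w\,m^\top(I+\Gamma)^{-1}\Gamma_3(I+\rho\Gamma_2)^{-1}m .$$
Both outer vectors equal $m+O(|R|)$, so this difference is $O(|R|^3)$. The square of the scalar block also changes by $O(|R|^3)$. So $G$ is analytic on this disc, and
$$|G|\le C\,e^{N(\psi(R)+C|R|^3)},\qquad|R|\le R_0,\ |w|\le2.\tag{13}$$

**All overlaps.** Let $|w|\le w_0$, with $w_0$ small. By (11), $I+\Gamma$ has a bounded inverse. For $I-\Gamma$, note that for every real $v$,
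$$|v^\top\Gamma_3v|\le|(1-\Pi_2)\mathcal Uv|^2\le v^\top(I-\rho\Gamma_2)v .$$
This gives $\mathrm{Re}(I-\Gamma)\succeq(1-w_0)(I-\rho\Gamma_2)\succeq c(1-R^2)I$. So $G$ is analytic on this disc too, and
$$|G|\le C(1-R^2)^{-3/2}e^{N(\psi(R)+Cw_0)},\qquad|R|<1,\ |w|\le w_0,\tag{14}$$
with $C$ independent of $w_0$.

### 6.4 Proof of Theorem 2

Let $G_{\le D}(R)$ be the sum of the coefficients of $w^0,\dots,w^D$ in $G$. For independent uniform $e,e'$, the density of $R$ is at most $C\sqrt N(1-R^2)^{(N-4)/2}$.

Choose $R_0$ so that $CR_0\le c_0/2$ in (13). Apply Cauchy's estimate on the circle $|w|=2$ and use (12). The region $|R|\le R_0$ then contributes to $\mathbb E[(1+NR^2)|G_{\le D}|]$ at most
$$C\sqrt N\int(1+NR^2)\,e^{-c_0NR^2/2}\,dR\le C .$$

For $|R|>R_0$, apply Cauchy's estimate on the circle $|w|=w_0$ and use (14) and (12). This region contributes at most
$$CN^{3/2}(D+1)\,w_0^{-D}\,e^{-N(c_0R_0^2-Cw_0)} .$$
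Choose $w_0$ so that $Cw_0\le c_0R_0^2/4$. Then choose $c$ so that $c\log(1/w_0)\le c_0R_0^2/4$. For $D\le cN$ this contribution tends to zero.

We have shown that $\mathbb E[(1+NR^2)|G_{\le D}|]\le C$. For $\rho<1$ the series in $i$ converges absolutely, uniformly in $e$ and $e'$. Therefore
$$\mathbb E\,G_{\le D}=\sum_{i,\,d\le D}\rho^i\,\|\mathbb E_eL_e^{i,d}\|^2\le C,\qquad\mathbb E[R^2G_{\le D}]=\sum_{i,\,d\le D}\rho^i\,\|\mathbb E_e[ee^\top L_e^{i,d}]\|^2\le\frac CN .$$
Let $\rho\uparrow1$. The Cauchy–Schwarz inequality in the Hermite expansions of $f$ and $F$ gives the two stated bounds.

Finally, $W$ has exponential moments under both laws, so polynomials in $W$ are dense among the functions of $W$ in $L^2(\mathbb P+\mathbb Q)$. The second bound therefore extends to $F=\hat e\hat e^\top$, which gives the last claim. ∎

## 7. Conclusions and Perspectives

For pairs below the threshold, in the conditioned Gaussian ensemble, the line between correlated and uncorrelated minima has a computational meaning. On the correlated side, the soft mode starts a valley that leads exactly to the hidden point, however weakly the mode is aligned with it. On the other side, the Hessian does not reveal the direction, and polynomials of degree up to $cN$ cannot reliably detect that the point exists. No phase of partial recovery lies in between, because the threshold condition on $\sigma_1$ gives exactly the sign of $Y''(1)$ needed in Lemma 3.

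Several questions remain open:

- The critical line $\mu=2-\gamma$ is not covered.
- The identification of $\mathbb P_e$ with the quenched law of pairs, argued with replicas in [1, 2], is not proved here.
- We have not shown that the overlap with $\sigma_1$ decreases monotonically along the valley. Continuation does not need this, but simple minimization on growing spheres would.
- Lemma 3 uses the homogeneity of the pure model. In mixed models [17] the valley might end early, leaving a phase of partial recovery.
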